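\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cD}{\mathcal{D}}

\title{The price of non-negativity in multiplicative updates\\ for kernel SVM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much the choice of kernel can speed up the multiplicative updates for hard margin, non-negative kernel SVM (MUNK). The data are unit vectors in high dimension, with linear margin $\rho$ and pairwise inner products at most $\mu\ge200\rho^2$ in absolute value. The kernel is fixed in advance and must keep the squared margin above $\rho^2/M$, where $M\ge3$. We consider the decay time of the coefficient of a point lying at least twice the margin from the hyperplane. Over Lipschitz kernels that are non-negative on the whole sphere, the best worst-case decay time is $\Theta((\mu+1/M)/\rho^2)$, and a quadratic kernel attains it. If the feature map must be non-negative, it is $\Theta((\mu+1/\ln M)/\rho^2)$, and a Gaussian kernel attains it. With no sign restriction, the older M\textsuperscript{3} updates achieve $\Theta(\mu/\rho^2)$. The terms in $M$ also give lower bounds on the number of MUNK iterations from a small uniform start, with no continuity assumption on the kernel.
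\end{abstract}

\section{Introduction}

Training a support vector machine (SVM) amounts to minimizing a quadratic function of non-negative variables. Gradient methods for this problem~\cite{adatron} need a learning rate, and subset methods~\cite{platt} need a selection rule. Multiplicative updates need neither. The M\textsuperscript{3} algorithm of Sha, Saul and Lee~\cite{sha} applies to any kernel. Potluru, Plis, M{\o}rup, Calhoun and Lane~\cite{munk} obtained a simpler algorithm, MUNK, from an analogy with non-negative matrix factorization (NMF)~\cite{leeseung}. It requires a non-negative kernel, which they regard as a mild condition.

Both papers bound the rate at which the coefficients of non-support vectors decay, and the bound for MUNK is better by a factor of two. These bounds take the kernel as given. The user is free to choose it, however, and a kernel designed for the purpose might make the updates much faster. It is also possible that the sign condition costs more than the factor of two that it buys.

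Lower bounds on the cost of SVM training are known for bundle methods~\cite{saha}, for the number of kernel evaluations~\cite{cesa}, and for high-accuracy solutions~\cite{backurs}. They fix the kernel or let an adversary choose it. The closest result we know of that covers all kernels is due to Daniely, Linial and Shalev-Shwartz~\cite{daniely}. It concerns the approximation ratio in agnostic learning rather than the speed of training. We borrow their idea of averaging a kernel over rotations.

In this paper we find the trade-off between margin and asymptotic speed, up to absolute constants, for Lipschitz kernels on high-dimensional linearly separable data. On unrestricted data of this kind, no such kernel improves by more than a constant on what the bound of~\cite{munk} already gives for a quadratic kernel. On nearly orthogonal data large gains are possible, and a signed kernel gets them with no loss of margin. A non-negative kernel must give up a factor $\Omega(s)$ in the squared margin to gain a large factor $s$ in speed. A kernel with non-negative features, which is what a literal reading of SVM as NMF requires, must give up a factor $e^{\Omega(s)}$. We prove corresponding lower bounds for the objective and for the training error, from specified uniform starts. All proofs are in the appendix.

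\section{MUNK}

Let $(x_i,y_i)_{i=1}^n$ be a training set with classes $A$ ($y_i=1$) and $B$ ($y_i=-1$), and let $K_{ij}=K(x_i,x_j)=\ip{\Phi(x_i)}{\Phi(x_j)}$. As in~\cite{munk}, the hyperplane passes through the origin. The hard margin problem is to minimize
\[
S(\alpha)=\tfrac12\|w\|^2-\sum_i\alpha_i\quad(\alpha\ge0),\qquad
w=w_A-w_B,\quad w_A=\sum_{i\in A}\alpha_i\Phi(x_i),\quad w_B=\sum_{i\in B}\alpha_i\Phi(x_i).
\]
We write $a$ and $b$ for the sums of the coefficients over $A$ and $B$, and mark optimal quantities with a star. Let $d_i$ be the distance from $\Phi(x_i)$ to the optimal hyperplane, and let $d=\min_id_i$. Then $\|w^*\|^2=a^*+b^*=-2S^*=1/d^2$.

Put $z_i^\pm=\sum_j\max\{\pm y_iy_jK_{ij},0\}\,\alpha_j$. The gradient of $S$ is $g_i=z_i^+-z_i^--1$. For a non-negative kernel, one iteration of MUNK applies
\begin{equation}\label{eq:munk}
\alpha_i\leftarrow\alpha_i\,\frac{z_i^-+1}{z_i^+}
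\end{equation}
first to all of $A$ and then to all of $B$. Lee and Seung~\cite{leeseung} show that $K_{AA}\preceq\mathrm{diag}(z_i^+/\alpha_i)$. Hence a half-step $\alpha\to\alpha'$ on $A$, and likewise on $B$, satisfies
\begin{equation}\label{eq:descent}
\|w'-w\|^2\le\sum_{i\in A}\frac{\alpha_ig_i^2}{z_i^+}\le2\big(S(\alpha)-S(\alpha')\big).
\end{equation}

At a solution $z_i^+-z_i^-=d_i/d$. The asymptotic rate $\gamma_i$ of a point with $d_i>d$ is the factor in~\eqref{eq:munk} evaluated there. We work with the \emph{decay time}
\begin{equation}\label{eq:time}
T_i=\frac1{1-\gamma_i}=\frac{z_i^+}{d_i/d-1}.
\end{equation}
Points very near the margin decay slowly under any kernel, so we consider points with $d_i\ge2d$. If $K(x,x)\le1$, the bound of~\cite{munk} gives $T_i\le1+1/d^2$ for them.

The last expression in~\eqref{eq:time} makes sense for signed kernels too. The rate $\gamma$ of M\textsuperscript{3} is the positive root of $z_i^+\gamma^2=\gamma+z_i^-$, so $\gamma_i\le\gamma\le\sqrt{\gamma_i}$. The decay time of M\textsuperscript{3} therefore lies between $T_i$ and $2T_i$ for every kernel.

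\section{Kernels as power series}

Inputs lie on the unit sphere $\Sph\subset\mathbb R^D$. A kernel is given by a Borel map $\Phi$ from $\Sph$ to the unit ball of a separable Hilbert space. It is \emph{non-negative} if $K\ge0$ on all of $\Sph\times\Sph$, which is the definition in~\cite{munk}. It has \emph{non-negative features} if $K(x,x')=\int\varphi_\omega(x)\varphi_\omega(x')\,d\omega$ for a $\sigma$-finite measure and a jointly measurable $\varphi\ge0$. It is \emph{$L$-Lipschitz} if it is so in each argument.

Fix $\rho>0$, $\mu\in[200\rho^2,1]$ and $M\ge3$. Let $\cD(\rho,\mu)$ consist of the training sets in $\Sph$ that contain both classes and satisfy, for some unit vector $u$,
\[
y_i\ip u{x_i}\ge\rho\quad\text{for all }i,\qquad|\ip{x_i}{x_j}|\le\mu\quad\text{for all }i\ne j.
\]
For $\mu=1$ the second condition is empty. Values of order $\rho^2$ arise for noisy copies of two prototypes in high dimension. A kernel has \emph{loss at most $M$} if every set in $\cD(\rho,\mu)$ is separable in its feature space with
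\[
1/d^2\le R:=M/\rho^2.
\]
To treat the three classes of kernels together, we set
\[
\theta=0\ \text{(all kernels)},\qquad\theta=\frac1M\ \text{(non-negative kernels)},\qquad\theta=\frac1{\ln M}\ \text{(non-negative features)}.
\]
The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

The \emph{profile} of a kernel is
\[
k(\xi)=\E\,K\big(Y/\|Y\|,\,Y'/\|Y'\|\big),\qquad-1\le\xi\le1,
\]
where $Y,Y'$ are standard Gaussian vectors with correlation $\xi$. Expanding $\Phi(Y/\|Y\|)$ in Hermite polynomials shows that $k$ is a power series with non-negative coefficients, with $k(1)\le1$ and $k(0)=\|\E\Phi\|^2$. Its odd part is $k_o(\xi)=(k(\xi)-k(-\xi))/2$.

A good margin requires a large odd part. The next lemma says that a sign condition then forces a much larger constant term. This term enters both the numerator and the denominator of~\eqref{eq:munk}, which keeps their ratio near one.

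\begin{lemma}\label{lem:flat}
Let $k$, with $k(1)\le1$, be the profile of a bounded kernel that is non-negative or has non-negative features. Suppose that $\epsilon:=4000\rho^2/\theta\le1$, and that $k_o(h)\ge h/(32M)$ for some $0<h\le16\rho^2$. Then
\[
|k(\xi)-k(0)|\le\epsilon\,k(0)\quad\text{for }|\xi|\le h.
\]
In particular $k_o(h)\le\epsilon\,k(0)$.
\end{lemma}

The techniques behind this lemma are known. Its two cases are relatives of the linear programming bound and of Chang's bound on degree-one Fourier weight; see Yu and Tan~\cite{yutan}. Reverse hypercontractivity has been used in a similar way to constrain the collision probabilities of hash functions~\cite{dsh}.

The kernels that turn out to be optimal are the quadratic and Gaussian kernels
\begin{equation}\label{eq:kernels}
Q_\tau(x,x')=\Big(\frac{\tau+\ip x{x'}}{1+\tau}\Big)^2,\qquad
G_\tau(x,x')=\exp\Big(\!-\frac{\|x-x'\|^2}{2\tau}\Big).
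\end{equation}
The first is non-negative. The second has the non-negative features $\varphi_\omega(x)\propto e^{-\|x-\omega\|^2/\tau}$.

\section{Asymptotic convergence}

\begin{theorem}\label{thm:rate}
Consider any of the three classes of kernels, with its value of $\theta$.
\begin{itemize}
\item[(a)] Let $K$ be an $L$-Lipschitz kernel of the class with loss at most $M$, and let $D\ge C(1+L)^2R^7$. Then some set in $\cD(\rho,\mu)$ has a point with $2d\le d_i\le4d$ for which, at every solution,
\[
T_i\ge c\,(\mu+\theta)/\rho^2.
\]
\item[(b)] In every dimension, the kernel listed for the class in Table~\ref{tbl} is $(2\ln M)$-Lipschitz and has loss at most $M$. On every set in $\cD(\rho,\mu)$, all points with $d_i\ge2d$ satisfy
\[
T_i\le8\,(\mu+\theta)/\rho^2.
\]
\end{itemize}
\end{theorem}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|l|}\hline
Class of kernels&Algorithm&Decay time&Optimal kernel\\\hline
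All&M\textsuperscript{3}&$\mu/\rho^2$&$\ip x{x'}$\\\hline
Non-negative&MUNK&$(\mu+1/M)/\rho^2$&$Q_\tau$, $\tau=\max\{\mu,2/M\}$\\\hline
Non-negative features&MUNK&$(\mu+1/\ln M)/\rho^2$&$G_\tau$, $\tau=\max\{\mu,1/\ln M\}$\\\hline
\end{tabular}
\caption{Best worst-case decay time, up to constants, over Lipschitz kernels with loss at most $M$ in high dimension.}
\label{tbl}
\end{table}

For $\mu=1$ all three rows are of order $1/\rho^2$. The bound of~\cite{munk} gives this for $Q_1$, so neither a finer analysis nor another Lipschitz kernel improves its order.

For $\mu=200\rho^2$ the rows separate. With the linear kernel, M\textsuperscript{3} has a bounded decay time and no loss. With bounded loss, MUNK has decay time of order $1/\rho^2$. To match M\textsuperscript{3} it needs a loss of order $1/\rho^2$, and with non-negative features a loss of $\exp(\Theta(1/\rho^2))$.

\section{Objective function}

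The experiments in~\cite{munk} measure speed by the value of the objective. The same trade-off governs this measure, and here the lower bound needs no continuity. In this section and the next, $\mu=200\rho^2$. We call a training set \emph{large} if each class has at least $R$ points, and write $\alpha^t$ for the $t$-th iterate.

\begin{theorem}\label{thm:obj}
Consider non-negative kernels or kernels with non-negative features, and start MUNK at $\alpha_i^0=1/n$.
\begin{itemize}
\item[(a)] Let $K$ be any kernel of the class with loss at most $M$, and let $D\ge CR^7$. On some large set in $\cD(\rho,\mu)$,
\[
S(\alpha^t)/S^*\le C\,t\rho^2/\theta\quad\text{for all }t\ge1.
\]
\item[(b)] Let $\rho\le c$. The class contains a kernel from~\eqref{eq:kernels} with loss at most $M$ such that, on every large set in $\cD(\rho,\mu)$,
\[
S(\alpha^t)/S^*\ge0.99\quad\text{for all }t\ge C(1+\theta/\rho^2)\ln n.
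\]
\end{itemize}
\end{theorem}

The two parts match up to the factor $\ln n$. Part (a) uses only that each half-step changes one class and satisfies $\|w'-w\|^2\le2(S(\alpha)-S(\alpha'))$. Exact minimization over one class has this property. So the lower bound remains true if the NMF update is replaced by an exact solver for the half-step.

\section{Training error}

The start in Theorem~\ref{thm:obj} is small, and one might hope that rescaling it, or fitting a bias afterwards, gives a good classifier sooner. For Lipschitz kernels this fails in the worst case.

\begin{theorem}\label{thm:err}
Let $K$ be an $L$-Lipschitz kernel with loss at most $M$ that is non-negative or has non-negative features. Let $D\ge C(1+L)^2R^7$ and $\theta\ge C\rho^2$. Then some set in $\cD(\rho,\mu)$ has the following property. From every positive start that is constant on each class, and for every $t\le c\,\theta/\rho^2$, the classifier of MUNK misclassifies at least one eighth of the set, whatever bias is added to it.
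\end{theorem}

We do not prove a matching upper bound for the training error.

\section{Conclusions}

For Lipschitz kernels and high-dimensional linearly separable data, we have found how much asymptotic speed MUNK can gain for a given loss of margin. Two kernel families named in~\cite{munk}, even polynomials and Gaussians, contain the optimal kernels of their classes. On nearly orthogonal data the two classes are exponentially far apart in the loss they need.

The lower bounds are worst-case statements about the hard margin problem, and we have not optimized the constants or the dimension. The term $\theta$ depends on the sign condition holding on the whole sphere. If $\mu$ is known, the kernel $(\mu+\ip x{x'})/(1+\mu)$ is non-negative on the training set, which is enough to run~\eqref{eq:munk}. It has loss at most $2$, and the argument for Theorem~\ref{thm:rate}(b) gives $T_i\le2\mu/\rho^2$ when $d_i\ge2d$. By the first row of Table~\ref{tbl}, this order is the best possible.

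\section*{Appendix}

Throughout, $s=2\rho$ and $\eta=10^{-5}R^{-3}$, and $u,u',e_0,e_1,\dots$ are orthonormal vectors. Note that $R\ge600$ and $s^2\le\mu/50$.

We use Gaussian hypercontractivity~\cite{nelson} and its reverse~\cite{borell} in the following form. If $f_1,f_2\ge0$ and the standard Gaussian vectors $Y,Y'$ have correlation $\xi$ with $|\xi|\le h<1$, then
\begin{equation}\label{eq:hyper}
\|f_1\|_{1-h}\|f_2\|_{1-h}\le\E f_1(Y)f_2(Y')\le\|f_1\|_{1+h}\|f_2\|_{1+h},
\end{equation}
where $\|f\|_p=(\E f(Y)^p)^{1/p}$.

\subsection*{A. Proof of Lemma~\ref{lem:flat}}

The coefficients of $k$ are non-negative, so it suffices to bound $k(h)-k(0)$. Put $H=32M$ and $\beta=k_o(h)/h\in[1/H,1]$.

\emph{Non-negative kernels.} Here $6hH\le\epsilon\le1$, so $h\le\beta/6$. Since $k_o(\xi)/\xi$ is non-decreasing on $(0,1]$,
\[
0\le k(-\xi)\le k(0)+\xi^2-\beta\xi\qquad(h\le\xi\le1).
\]
Taking $\xi=\beta/2$ gives $k(0)\ge\beta^2/4$. Hence $k(h)-k(0)\le\beta h+h^2\le(6h/\beta)k(0)\le\epsilon k(0)$.

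\emph{Non-negative features.} Put $\Lambda=\ln(eH)$. Here $24h\Lambda\le\epsilon\le1$. Regard each $\varphi_\omega$ as a function of $Y$, and let $I=\int\|\varphi_\omega\|_{1-h}^2\,d\omega$. Then $I\le k(0)$ by monotonicity of the norms, and $I\le k(-h)$ by~\eqref{eq:hyper}.

The number $\vartheta=4h/(1+h)^2$ satisfies $\frac1{1+h}=\frac{1-\vartheta}{1-h}+\frac\vartheta2$. Apply~\eqref{eq:hyper}, then H\"older's inequality in $Y$, then H\"older's inequality in $\omega$:
\[
k(h)\le\int\|\varphi_\omega\|_{1+h}^2\,d\omega\le I^{1-\vartheta}k(1)^\vartheta\le I^{1-\vartheta}.
\]
Write $k(h)=e^{-\ell}$. It follows that
\[
1-\frac I{k(h)}\le\ln\frac{k(h)}I\le\frac{4h\ell}{(1-h)^2}\le5h\ell.
\]
Thus $2h/H\le k(h)-k(-h)\le5h\ell e^{-\ell}\le5he^{-\ell/2}$, which gives $\ell\le2\Lambda$. Therefore $1-k(0)/k(h)\le10h\Lambda\le\frac12$, and so $k(h)-k(0)\le20h\Lambda\,k(0)\le\epsilon k(0)$. \qed

\subsection*{B. Two tools}

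The first tool produces training sets on which a kernel is close to its profile.

\begin{lemma}\label{lem:embed}
Take at most $10/\eta$ unit vectors $v_i$ of a Euclidean space, labelled with both classes. Suppose they have linear margin at least $1.1\rho$ and pairwise inner products at most $\mu/2$ in absolute value. Let $G$ be a standard Gaussian matrix with $D$ rows, and let $x_i=Gv_i/\|Gv_i\|$.
\begin{itemize}
\item[(i)] If $D\ge CR^7$, the $x_i$ form a set in $\cD(\rho,\mu)$ with probability at least $1-\eta$.
\item[(ii)] If $K$ is $L$-Lipschitz and $D\ge C(1+L)^2R^7$, then with probability at least $1-\eta$ we have $|K_{ij}-k(\ip{v_i}{v_j})|\le\eta$ for all $i,j$.
\end{itemize}
\end{lemma}

\begin{proof}
An $\ell$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $r$ with probability at most $2e^{-r^2/(2\ell^2)}$~\cite{blm}.

Apply this to $\|Gv\|$, $\|Gv'\|$ and $\|G(v\pm v')\|$ for unit vectors $v,v'$. The normalized images of $v,v'$ then have inner product within $\eta$ of $\ip v{v'}$, except with probability $Ce^{-c\eta^2D}$. A union bound over the $v_i$ and the separating direction gives (i).

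For (ii), write $(Gv_i,Gv_j)=(Y,\xi Y+\sqrt{1-\xi^2}\,Y'')$, with $Y,Y''$ independent and $\xi=\ip{v_i}{v_j}$. Then $\E K_{ij}=k(\xi)$. Both vectors have norm at least $\sqrt D/2$, except with probability $2e^{-cD}$. On that set $K_{ij}$ is a $(4L/\sqrt D)$-Lipschitz function of $(Y,Y'')$. Extend it to a function with values in $[-1,1]$ and the same Lipschitz constant. This changes the mean by at most $4e^{-cD}\le\eta/2$. So each entry fails with probability at most $Ce^{-c\eta^2D/(1+L)^2}$, and a union bound finishes the proof.
\end{proof}

The second tool describes MUNK on a nearly constant kernel matrix.

\begin{lemma}\label{lem:early}
Let $\lambda>0$ and $0<\delta\le1/40$. Suppose that $|K_{ij}-\lambda|\le\delta\lambda$ for $i\ne j$, that $(1-\delta)\lambda\le K_{ii}\le1$, and that each class has at least $2/(\delta\lambda)$ points. Start MUNK at a positive vector that is constant on each class. During the first $\lfloor1/(40\delta)\rfloor$ iterations, any two coefficients of one class are within a factor $1.2$ of each other. Each of these half-steps on $A$ satisfies
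\[
|\lambda a'-(\lambda b+1)|\le3\delta(\lambda b+1),
\]
and symmetrically for $B$.
\end{lemma}

\begin{proof}
While the first claim holds, $\alpha_i\le\delta\lambda a$ for $i\in A$. Hence $z_i^+/(\lambda a)\in[1-\delta,1+2\delta]$ and $(z_i^-+1)/(\lambda b+1)\in[1-\delta,1+\delta]$. So the factor in~\eqref{eq:munk} is $(\lambda b+1)/(\lambda a)$ times a number in $[1-3\delta,1+3\delta]$. This gives the second claim. It also shows that the ratio of two coefficients of one class changes by a factor at most $e^{7\delta}$ per iteration. Since $e^{7/40}<1.2$, the first claim follows by induction.
\end{proof}

\subsection*{C. Proof of Theorem~\ref{thm:rate}}

\emph{Part (a): the training set.} We run one construction with two values of a parameter $r$. The value $r=\sqrt{\mu/24}$, for which $r^2\ge2s^2$, is used for every kernel. The value $r=0$ is used only when $K$ is non-negative. In both cases
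\[
p=k(r^2+s^2),\qquad q=k(r^2-s^2),\qquad\Delta=(p-q)/2
\]
are non-negative. Choose $s'\in[0,3s]$ with
\begin{equation}\label{eq:sprime}
k(3r^2+ss')-k(3r^2-ss')=6\Delta.
\end{equation}
This is possible because the left side vanishes at $s'=0$ and is at least $6\Delta$ at $s'=3s$. For $r=0$ the latter follows from $k_o(3s^2)\ge3k_o(s^2)$. For $r>0$ it follows from the convexity of $k$ on $[0,1]$ and from $3r^2-3s^2\ge r^2+s^2$.

Take $n=2\lceil1/\eta\rceil$ labels $y_i$, half of each sign, and put $y_0=1$. Define
\[
v_i=ru'+y_isu+\sqrt{1-r^2-s^2}\,e_i\quad(1\le i\le n),\qquad
v_0=3ru'+s'u+\sqrt{1-9r^2-s'^2}\,e_0.
\]
The last square root exceeds $1/2$, so the direction $u+2se_0$ gives margin at least $1.9\rho$. The inner products are at most $3r^2+3s^2\le\mu/2$ in absolute value. Fix points $x_0,\dots,x_n$ satisfying both conclusions of Lemma~\ref{lem:embed}.

\emph{The solution.} Consider first the SVM on $x_1,\dots,x_n$. A uniform vector of total mass $m$ has objective at most $\frac12(\Delta+2\eta)m^2-m$. Hence
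\begin{equation}\label{eq:delta}
-\frac R2\le S^*\le-\frac1{2(\Delta+2\eta)},\qquad\text{and so}\qquad\Delta\ge\frac1{2R}.
\end{equation}
Let $\alpha$ be any solution, so that $a+b\le R$. Since $K_{ii}\ge k(1)-\eta\ge p-\eta$ and $q\ge0$,
\begin{align*}
S^*+\tfrac12\eta R^2&\ge\tfrac\Delta2(a+b)^2+\tfrac{p+q}4(a-b)^2-a-b\\
&\ge\Delta\Big[\big(a-\tfrac1{2\Delta}\big)^2+\big(b-\tfrac1{2\Delta}\big)^2\Big]-\tfrac1{2\Delta}.
\end{align*}
By~\eqref{eq:delta}, $S^*+1/(2\Delta)\le\eta/\Delta^2\le4\eta R^2$. The bracket is therefore at most $9\eta R^3$, so $a$ and $b$ are within $0.1$ of $1/(2\Delta)$.

Put $Z=k(3r^2+ss')/(2\Delta)$. Since $k(3r^2-ss')\ge0$, equation~\eqref{eq:sprime} gives $Z\ge3$. The sums $\sum_{j\in A}\alpha_jK_{0j}$ and $\sum_{j\in B}\alpha_jK_{0j}$ are within $0.2$ of $Z$ and $Z-3$ respectively. Thus $\ip{w^*}{\Phi(x_0)}\in[2.6,3.4]$.

Adding $x_0$ to the training set therefore leaves $w^*$ unchanged, and the new solutions are the old ones with $\alpha_0=0$. At each of them $d_0/d\in[2.6,3.4]$ and
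\[
T_0\ge(Z-0.2)/2.4\ge Z/3.
\]

\emph{The size of $Z$.} For $r>0$, convexity gives $k(3r^2)\ge r^2k'(2r^2)$ and $\Delta\le s^2k'(2r^2)$. So $Z\ge r^2/(2s^2)=\mu/(192\rho^2)$.

For $r=0$, we have $k_o(s^2)=\Delta\ge s^2/(8M)$ by~\eqref{eq:delta}. If $\epsilon\le1$, Lemma~\ref{lem:flat} gives $Z\ge k(0)/(2\Delta)\ge1/(2\epsilon)$. If $\epsilon>1$, the bound $Z\ge1/(2\epsilon)$ follows from $Z\ge3$. The better of the two constructions proves (a).

\emph{Part (b).} Let $\mu\le\tau\le1$. Each kernel in~\eqref{eq:kernels} is a power series in $\ip x{x'}$ with non-negative coefficients that sum to one. Let $\lambda$ be the constant coefficient and $\lambda_1$ the linear one. The feature map has a block $\sqrt{\lambda_1}\,x$, so $d^2\ge\lambda_1\rho^2$.

For $Q_\tau$ we have $\lambda_1=2\lambda/\tau\ge\tau/2$. For $G_\tau$ we have $\lambda_1=\lambda/\tau\ge e^{-1/\tau}$. The loss is therefore at most $M$ when $\tau\ge2/M$ and $\tau\ge1/\ln M$ respectively. The Lipschitz constants are at most $2$ and $1/\tau$. For both kernels, on $\cD(\rho,\mu)$,
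\begin{equation}\label{eq:design}
\frac1{d^2}\le\frac\tau{\lambda\rho^2},\qquad|K_{ij}-\lambda|\le\frac{3\mu}\tau\,\lambda\quad(i\ne j).
\end{equation}
A point with $d_i\ge2d$ has $\alpha_i^*=0$, so $T_i\le z_i^+\le4\lambda/d^2\le4\tau/\rho^2$. For the linear kernel the same argument gives $T_i\le\mu/d^2\le\mu/\rho^2$. \qed

\subsection*{D. Proof of Theorem~\ref{thm:obj}(a)}

Without continuity, the support vectors might be exceptional points at which the kernel does not resemble its profile. We remove such points in stages. Let $\sigma$ be the uniform probability measure on $\Sph$. For a Borel set $V$ with $\sigma(V)\ge1/2$, let $R(V)$ be the supremum of $1/d^2$ over the large sets in $\cD(\rho,\mu)$ that lie in $V$.

\emph{Step 1: sampling from $V$.} Take $n=2\lceil1/\eta\rceil$ labels, half of each sign. Embed $v_i=y_isu+\sqrt{1-s^2}\,e_i$ as in Lemma~\ref{lem:embed}. Given $Gu$, the points of one class are independent and identically distributed. Let $F$ be the event that their conditional probability of lying in $V$ is at most $\chi=1/(1600R^2)$. By~\eqref{eq:hyper} with $h=1/2$,
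\[
\chi\Pr(F)\ge\Pr(F,\ x_i\in V)\ge\Pr(F)^2\sigma(V)^2,
\]
so $\Pr(F)\le4\chi$. Outside $F$, the number of points of this class in $V$ has conditional mean at least $\chi/\eta\ge60R$. By the Chernoff bound it is below $R$ with probability at most $e^{-R}\le\eta$.

Hence the points that lie in $V$ form a large set in $\cD(\rho,\mu)$, except with probability $8\chi+3\eta\le1/(160R^2)$. In particular such sets exist, and $1\le R(V)\le R$. Since $S(\alpha^t)/S^*\le1$, the theorem now holds when $\epsilon>1$. We assume $\epsilon\le1$.

\emph{Step 2: weighted profiles.} Let $\psi:\Sph\to[0,1]$ be Borel, vanish outside $V$, and have mean $\pi\ge1/(4R)$. The kernel $\psi(x)\psi(x')K(x,x')/\pi$ satisfies the same sign condition as $K$, and its profile $k^\psi$ has $k^\psi(1)\le1$. For the sample of Step 1,
\[
\E\Big\|\frac1n\sum_iy_i\psi(x_i)\Phi(x_i)\Big\|^2\le\pi k_o^\psi(s^2)+\eta.
\]
When the points in $V$ form a large set in $\cD(\rho,\mu)$, they have margin at least $R(V)^{-1/2}$ in feature space. The squared norm is then at least $(\frac1n\sum_i\psi(x_i))^2/R(V)$. The exceptional probability is at most $\pi^2/10$, so by Jensen's inequality the expectation is at least $0.9\pi^2/R(V)$. Since $\eta\le0.01\pi^2/R$,
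\begin{equation}\label{eq:weighted}
k_o^\psi(s^2)\ge\frac\pi{2R(V)}.
\end{equation}

\emph{Step 3: removing exceptional points.} Given $V$ and $0<\pi\le1/4$, choose $\psi$ with $0\le\psi\le1_V$ and mean $\pi$ to minimize the norm of $\nu=\E[\psi\Phi]/\pi$. A minimizer exists by weak compactness in $L^2(\sigma)$. Let
\[
V'=\{x\in V:\ip{\Phi(x)}\nu\ge\|\nu\|^2\},\qquad W=V\setminus V'.
\]
Then $\sigma(W)<\pi$. Otherwise $\pi1_W/\sigma(W)$ would be an admissible weight whose vector $\nu'$ has $\ip{\nu'}\nu<\|\nu\|^2$, and moving towards it would reduce the norm.

Start from $V_0=\Sph$, and obtain $V_{j+1}$ from $V_j$ in this way with $\pi_j=2^{-j-2}$. All these sets have measure at least $1/2$. Since $R(V_j)\ge1$, there is a first $j$ with $R(V_{j+1})>R(V_j)/2$. For this $j$ we have $1\le R(V_j)\le2^{-j}R$, and so $\pi_j\ge1/(4R)$.

Let $\psi$ and $\nu$ belong to this stage, and put $\lambda=\|\nu\|^2\le1$. By~\eqref{eq:weighted}, $k_o^\psi(s^2)\ge1/(8R)=s^2/(32M)$. Lemma~\ref{lem:flat} and~\eqref{eq:weighted} now give
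\[
\pi_j\lambda=k^\psi(0)\ge\frac{\pi_j}{2\epsilon R(V_j)}.
\]
Choose a large set of $\cD(\rho,\mu)$ in $V_{j+1}$ with $1/d^2>R(V_j)/2$. It has $d^2/\lambda\le4\epsilon$. By the definition of $V_{j+1}$, every $\alpha\ge0$ on this set satisfies $\|w_A\|\ge\sqrt\lambda\,a$ and $\|w_B\|\ge\sqrt\lambda\,b$.

\emph{Step 4: the iterates.} At the start $\|w_A\|+\|w_B\|\le1$ and $S<0$. Let $U=-S(\alpha^t)$. By~\eqref{eq:descent} and the Cauchy--Schwarz inequality, the first $2t$ half-steps move $w_A$ and $w_B$ by a total distance at most $2\sqrt{tU}$. Hence
\[
U\le a+b\le\frac{1+2\sqrt{tU}}{\sqrt\lambda}\le\frac1{\sqrt\lambda}+\frac U2+\frac{2t}\lambda.
\]
So $U\le6t/\lambda$, and $S(\alpha^t)/S^*=2d^2U\le48\epsilon t$. \qed

\subsection*{E. Proof of Theorem~\ref{thm:obj}(b)}

Let $T_0\ge24000$ be an absolute constant to be chosen, and let $\rho^2\le1/T_0$. Use $Q_\tau$ with $\tau=\max\{T_0\rho^2,2/M\}$, or $G_\tau$ with $\tau=\max\{T_0\rho^2,1/\ln M\}$. By Appendix C the loss is at most $M$. With $\lambda$ the constant coefficient of the kernel, put
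\[
T=\tau/\rho^2,\qquad N=T/\lambda\le2R,\qquad\delta=600/T\le1/40.
\]
By~\eqref{eq:design}, $1/d^2\le N$ and $|K_{ij}-\lambda|\le\delta\lambda=600/N$ for $i\ne j$. So Lemma~\ref{lem:early} applies to every large set. The matrix $\tilde K=(K_{ij}-\lambda)$ is positive semi-definite. The implied constants below do not depend on $T_0$.

\emph{The first iterations.} Let $t_1=\lfloor1/(40\delta)\rfloor$, which is of order $T$. Put $m_0=\lambda b\le1$ at the start. Let $m_j$ be $\lambda$ times the new mass of the class updated at half-step $j$. Lemma~\ref{lem:early} gives $|m_{j+1}-m_j-1|\le3\delta(m_j+1)$. By induction, $m_{j+1}-m_j\in[\frac12,\frac32]$ for $j<2t_1$.

At iteration $t_1$ we therefore have $\lambda|a-b|\le\frac32$ and $\frac32t_1\le\lambda(a+b)\le8t_1$. Every coefficient is at most $\delta\lambda(a+b)$, so $\|w\|^2\le\lambda(a-b)^2+2\delta\lambda(a+b)^2$. Hence
\[
\lambda S\le\tfrac98-(1-8\delta t_1)\lambda(a+b)\le\tfrac98-\tfrac65t_1\le-0.075\,t_1.
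\]
Thus $S(\alpha^{t_1})\le-cN$. Both masses are at least $t_1/(2\lambda)$, so every coefficient is at least $cN/n$.

\emph{Bounds that hold from then on.} Let $\alpha\ge0$ satisfy $S(\alpha)\le-cN$. This covers $\alpha^*$ and all later half-steps. We have $\frac12\|w\|^2\le a+b\le\ip w{w^*}\le\|w\|\sqrt N$. It follows that $\|w\|^2\le4N$ and $cN\le a+b\le2N$. Also $\lambda(a-b)^2\le\|w\|^2$, so $|a-b|\le2N/\sqrt T$. For large $T_0$ this gives
\[
a,b=\Theta(N),\qquad\|w_A\|^2+\|w_B\|^2=\|w\|^2+2\ip{w_A}{w_B}=O(TN).
\]

\emph{One later iteration.} Let it be $\alpha\to\alpha'\to\alpha''$, with gradients $g$ at $\alpha$ and $g'$ at $\alpha'$. Put
\[
E=\sqrt{TN\,(S(\alpha)-S(\alpha''))},\qquad P_A=-\ip{g_A}{\alpha_A^*},\qquad P_B=-\ip{g_B'}{\alpha_B^*}.
\]
Note that $\sum_{i\in A}\alpha_iz_i^+=\|w_A\|^2$, and likewise for $B$. By~\eqref{eq:descent} and the Cauchy--Schwarz inequality, the three quantities
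\[
\ip{g_A}{\alpha_A},\qquad\ip{g_B'}{\alpha_B},\qquad\ip{g_B-g_B'}{\alpha_B-\alpha_B^*}=\ip{w'-w}{w_B-w_B^*}
\]
are $O(E)$ in absolute value. By convexity,
\begin{equation}\label{eq:gap}
S(\alpha)-S^*\le\ip g{\alpha-\alpha^*}\le P_A+P_B+O(E).
\end{equation}

Put $\zeta_A=\lambda b+1$ and $\zeta_B=\lambda a'+1$. Both are of order $T$. To compare them, write
\[
\ip{g_B'}{\alpha_B}=\lambda b(b-a')+\alpha_B^\top\tilde K_{BB}\alpha_B-\alpha_B^\top\tilde K_{BA}\alpha_A'-b.
\]
The cross term is at most $\delta\lambda a'b=O(N)$ in absolute value. Since $\tilde K\succeq0$,
\[
0\le\alpha_B^\top\tilde K_{BB}\alpha_B\le\|w'\|^2+2\alpha_B^\top\tilde K_{BA}\alpha_A'=O(N).
\]
Hence $|\zeta_A-\zeta_B|=O(1+E/N)$. Moreover $|P_B|\le b^*+\|w'\|\|w_B^*\|=O(N\sqrt T)$. Therefore
\begin{equation}\label{eq:zeta}
|P_B/\zeta_B-P_B/\zeta_A|=O\big((N+E)\,T^{-3/2}\big).
\end{equation}

\emph{The potential.} We use $\Psi(\alpha)=\sum_i\alpha_i^*\ln\alpha_i$, a standard choice for multiplicative algorithms~\cite{eggermont}. For $i\in A$ we have $z_i^-+1=\zeta_A(1+\xi)$ with $|\xi|\le\delta$. The inequalities $\ln(1+\xi)\ge\xi-\xi^2$ and $\ln(z_i^+/\zeta_A)\le z_i^+/\zeta_A-1$ give
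\[
\ln(\alpha_i'/\alpha_i)\ge-g_i/\zeta_A-\delta^2.
\]
The same holds for the half-step on $B$, with $g'$ and $\zeta_B$. Together with~\eqref{eq:gap} and~\eqref{eq:zeta},
\[
\Psi(\alpha'')-\Psi(\alpha)\ge\frac{P_A}{\zeta_A}+\frac{P_B}{\zeta_B}-\delta^2N
\ge\frac{c\,(S(\alpha)-S^*)}T-C\Big(\frac ET+\frac N{T^{3/2}}\Big).
\]

Sum this over $t$ iterations, starting at $t_1$. The coefficients start above $cN/n$ and stay below $2N$, so $\Psi$ grows by at most $N\ln(Cn)$. The objective falls by at most $N/2$, so the values of $E$ sum to at most $N\sqrt{tT}$. Since $S$ is non-increasing and $|S^*|\ge cN$,
\[
\frac{S(\alpha^{t_1+t})-S^*}{|S^*|}\le C\Big(\frac{T\ln n}t+\sqrt{\frac Tt}+\frac1{\sqrt T}\Big).
\]
Choose $T_0$ so that the last term contributes at most $0.005$. The right side is then at most $0.01$ once $t$ exceeds a constant times $T\ln n$. Finally $T\le T_0+2\theta/\rho^2$. \qed

\subsection*{F. Proof of Theorem~\ref{thm:err}}

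The assumption on $\theta$ lets us take $\epsilon\le1/80$. Take $4\lceil1/\eta\rceil$ points in each class, and let
\[
v_i=y_ip_i+\sqrt{1-\|p_i\|^2}\,e_i.
\]
Here $p_i=2su$ for three quarters of each class, the \emph{majority}, and $p_i=s(u'-u)$ for the rest, the \emph{minority}. The direction $u+3u'$ gives margin $2s/\sqrt{10}>1.1\rho$. The inner products are at most $4s^2=16\rho^2$ in absolute value. Fix points $x_i$ satisfying both conclusions of Lemma~\ref{lem:embed}.

The argument for~\eqref{eq:delta}, applied to the minority alone, gives $\Delta:=k_o(2s^2)\ge1/(2R)$. Since $k_o(4s^2)\ge\Delta$, Lemma~\ref{lem:flat} applies with $h=4s^2$. For $\lambda=k(0)$ it also gives $\epsilon\lambda\ge\Delta\ge\eta$. So Lemma~\ref{lem:early} applies with $\delta=2\epsilon$. For $t\le1/(80\epsilon)$, the minority therefore holds at most $0.3$ of the total mass $m=a+b$, and no coefficient exceeds $\eta m$.

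Let $i\in A$ and $j\in B$ be minority points. Then
\[
\ip w{\Phi(x_i)}-\ip w{\Phi(x_j)}=\sum_l\alpha_l\,y_l(K_{il}-K_{jl}).
\]
The factor $y_l(K_{il}-K_{jl})$ is at most $-2\Delta+2\eta$ for majority points $l$. It is at most $2\Delta+2\eta$ for minority points $l\ne i,j$, and at most $1$ for $l=i,j$. The sum is therefore at most $(-0.8\Delta+4\eta)m<0$.

So every minority point of $A$ scores below every minority point of $B$. Any threshold misclassifies one of these two groups entirely, and each group is one eighth of the training set. \qed

\end{document}
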